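\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\allowdisplaybreaks

\begin{document}

\title{A Converse for Non-Adaptive Group Testing at Vanishing Error on Connection Graphs with Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We study noiseless non-adaptive group testing when the infected set is the cluster of one patient zero in a random connection graph. The edges are undirected and independent, and their probabilities are arbitrary. We prove that, up to a polynomial change in the error level, the required number of tests is governed by the number of infections in a sample from which everyone else's status can be copied. Specifically, there is an absolute constant $A$ such that, for $0<\tau\le 1/2$, if any algorithm with $T$ tests misclassifies an expected fraction at most $(\tau/\ln(T+2))^A$ of the population, then some sample has copying error at most $\tau$ and contains $O(T)$ infections with probability at least $1-\tau$. A two-step sampled algorithm then attains error $3\tau$ with $O(T\log(1/\tau))$ tests. If all infection probabilities are at least $\theta$, then $O(T/\theta)$ \emph{individual} tests suffice. For exact recovery with a uniform patient zero among $n$ individuals, we compute in time polynomial in $n/\delta$ a design with error probability $\delta$ that is within a factor $O(\log(n/\delta))$ of the best design with error probability $(\delta/n)^A$. Our converse can be exponentially larger than the entropy bound. It rests on a new inequality for bond percolation: if every two of $N$ vertices are disconnected with probability at least $\tau$, then the probabilities that each is disconnected from all the others have geometric mean at least $(\tau/(12\ln(eN)))^3$.
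\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman \cite{dorfman}. Samples from several individuals are mixed, and a test on the mixture is positive when at least one of them is infected. In a non-adaptive algorithm, all pools are fixed before any result is seen. For independent and identically distributed (i.i.d.) infections, pooling saves many tests when the disease is rare \cite{book}, while individual testing is optimal for non-adaptive exact recovery when the prevalence is constant \cite{aldridge,bay}.

Infections that spread by contact are correlated, and many works exploit this. References \cite{community,sbm} consider community models, \cite{lau} considers model-based and graph-based priors, \cite{markov} considers Markov priors, and \cite{li} considers locally clustered infections. Reference \cite{gonen} allows an arbitrary family of candidate sets and shows that finding an optimal non-adaptive design is NP-hard. Arasli and Ulukus \cite{au} introduce the model of the present paper, in which a patient zero infects its cluster in a random connection graph. They propose two-step sampled algorithms, which pool only a sample of the population and copy the results to everyone else. They analyze these algorithms when the possible cluster formations are nested, and treat a graph with independent edges by exhaustive search. Reference \cite{edgefaulty} uses representatives in a related model, where the clusters are infected independently, and gives bounds for cycles, trees, grids and block models. For an arbitrary prior, \cite{hypergraph} gives an adaptive algorithm whose cost is of the order of the entropy plus the expected number of infections, and an entropy lower bound, which it shows need not be tight.

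These results leave open the question behind \cite{au}: on a given connection graph, how many non-adaptive tests are needed, and can some other design do much better than sampling? Entropy does not answer it when the error is small. On a path, the entropy can be $O(\log n)$ while $\Omega(n)$ tests are necessary.

Our main contribution is a converse that holds on every connection graph with independent edges, for every choice of pools and every decoder. It shows that an accurate algorithm with $T$ tests exists only if there is an accurate sample with $O(T)$ infections (Theorems~\ref{thm:conv} and~\ref{thm:main}). The constant is absolute, and the error may be arbitrarily small. Hence sampling followed by random pooling is optimal up to a factor logarithmic in the inverse error. When all infection probabilities are bounded away from zero, sampling followed by individual testing is optimal up to a constant factor, which is an order-wise counterpart of \cite{aldridge} for every such graph. For exact recovery, we obtain an explicit and efficiently computable characterization (Theorem~\ref{thm:exact}). Each of these statements compares two error levels: the sampled algorithm has error of order $\tau$, and its competitor has error $(\tau/\ln(T+2))^A$, or $(\delta/n)^A$ in place of $\delta$ for exact recovery. The exponent $A$ given by our proof is large, and we make no claim for a fixed error level with $T\to\infty$.

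The proof has two parts. The first is an isolation inequality for percolation (Theorem~\ref{thm:iso}). It is a probabilistic analogue of a consequence of the Gomory--Hu theorem \cite{gh}: if every two terminals of a graph are separated by a small cut, then the average terminal is separated from all the others by a small cut. The nearest percolation result that we know is the three-terminal theorem of Gladkov \cite[Theorem 1.3]{gladkov}. Our proof uses correlation inequalities of van den Berg, H\"aggstr\"om and Kahn \cite{bhk} and of Kozma and Nitzan \cite{kn}. The second part finds, inside one outbreak, many disjoint cells that can each be detached, and shows that a pool can detect only one of them. This extends the depth bound of \cite[Theorem 3]{au} and the argument on disguised individuals in \cite{aldridge}.

\section{System Model}
The population is the vertex set $V$ of a finite undirected graph $G$, with $|V|=n$. Parallel edges are allowed. Each edge $f$ is open independently with a known probability $p_f$, and $\omega$ denotes the open subgraph. We write $u\con v$ if an open path joins $u$ and $v$, and use the same notation for sets. The cluster of $v$ is $C_v=\{u:u\con v\}$. Patient zero $Z$ is independent of $\omega$ and has any known distribution on $V$. The infected set is $U=C_Z$, and $U_v$ is the indicator of $v\in U$. The i.i.d.\ model is the case of a star with $Z$ at its center. We define
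\begin{align}
\pi_v=\PP(v\in U),\qquad \rho(u,v)=\PP(u\ncon v).
\end{align}
Note that $\PP(U_u\ne U_v)\le\rho(u,v)$. A set is \emph{$\tau$-separated} if $\rho(u,v)\ge\tau$ for all distinct $u,v$ in it.

A \emph{non-adaptive algorithm} chooses $T\ge1$ pools, learns which of them intersect $U$, and outputs an estimate $\hat U$. It may use a random seed independent of $(\omega,Z)$. Its expected number of false classifications is $E_f=\sum_v\PP(\hat U_v\ne U_v)$.

A \emph{sampling rule} consists of a sample $R\subseteq V$ and a map $M:V\to R\cup\{\emptyset\}$. Individual $v$ is to be assigned the status of $M(v)$, where $U_\emptyset=0$. The \emph{copying error} of the rule is $\frac1n\sum_v\PP(U_v\ne U_{M(v)})$. We let $k(\tau)$ be the least integer $k\ge1$ for which some rule has copying error at most $\tau$ and satisfies $\PP(|U\cap R|>k)\le\tau$. This quantity does not involve pools or decoders.

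\begin{table}[h]
\caption{Nomenclature.}
\centering
\begin{tabular}{|c|l|}
\hline
$U$, $\pi_v$ & infected set, infection probability of $v$\\
$\rho(u,v)$ & probability that $u$ and $v$ are in different clusters\\
$T$, $E_f$ & number of tests, expected number of false classifications\\
$R$, $M$ & sample, copying map\\
$k(\tau)$ & least bound on the infections in a sample, at error level $\tau$\\
$I_v$, $\iota_v$ & event that terminal $v$ is isolated from the others, its probability\\
$K_x$ & cell of terminal $x$ (Section~\ref{sec:cells})\\
\hline
\end{tabular}
\end{table}

\section{Motivating Example}\label{sec:ex}
Let $G$ be the path on $1,\dots,n$, let $p_f=1-1/n$, and let $Z$ be uniform. The infected set is an interval. Thus, its entropy is at most $2\log_2n$, and three adaptive binary searches identify it.

Now fix $T$ pools in advance. Each outcome $U=\{1,\dots,j\}$ with $n/2\le j<n$ has probability at least $1/(2en)$. These outcomes are nested, so they produce at most $T+1$ different result vectors. Unless $T$ is of order $n$, exact recovery fails with probability bounded away from zero. On the other hand, testing $O(1/\tau)$ evenly spaced individuals and copying gives $E_f\le\tau n$, although the entropy does not depend on $\tau$.

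The lower bound uses two features of the path. Each individual can be cut off from all the others at a moderate cost in probability, and a pool can only detect its first infected member along the path. In a general graph, cutting off an individual may require closing many edges at random locations, and there is no order to follow. Sections~\ref{sec:iso} and~\ref{sec:cells} provide substitutes for these two features.

\section{Proposed Algorithm and Analysis}
Given a sampling rule and an integer $k\ge1$, we use the following two-step sampled algorithm. Each member of $R$ joins each pool independently with probability $1/(k+1)$. A member of $R$ is declared healthy if it lies in a negative pool, and infected otherwise, as in \cite{comp}. Every $v$ then receives the status declared for $M(v)$. The analysis is standard.

\begin{theorem}\label{thm:ach}
Let $0<\tau\le1/2$ and suppose that $\PP(|U\cap R|>k)\le\tau$. With $\lceil e(k+1)\ln(1/\tau)\rceil$ tests, the algorithm misclassifies each $v$ with probability at most $\PP(U_v\ne U_{M(v)})+2\tau$. In particular, $O(k(\tau)\log(1/\tau))$ tests suffice for $E_f\le3\tau n$.
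\end{theorem}

\begin{Proof}
Infected members of $R$ are never misclassified. If $|U\cap R|\le k$, a given pool contains a given healthy member and is negative with probability at least $\frac1{k+1}(1-\frac1{k+1})^k\ge\frac1{e(k+1)}$. This fails for all pools with probability at most $\tau$.
\end{Proof}

The next theorem is the converse. We prove it in Section~\ref{sec:cells}. The constants are not optimized.

\begin{theorem}\label{thm:conv}
Consider any connection graph with independent edges, and let $0<\tau\le1/2$. Let $R$ be a $\tau$-separated set of $N\ge1$ individuals with $\pi_v\ge\tau$ for all $v\in R$. Suppose that a non-adaptive algorithm with $T$ tests, whose pools are arbitrary subsets of $V$, satisfies
\begin{align}\label{eq:hyp}
\PP(\hat U_v\ne U_v)\le\left(\frac{\tau}{12\ln(eN)}\right)^{9000}\quad\text{for all }v\in R.
\end{align}
Then, $\EE|U\cap R|\le1600T$ and $\PP(|U\cap R|>1600T)\le\tau$.
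\end{theorem}

We first apply it to the expected number of false classifications. Below, $A$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Consider any connection graph with independent edges, and let $0<\tau\le1/2$. Suppose that a non-adaptive algorithm with $T$ tests has $E_f\le n\,(\tau/\ln(T+2))^A$. Then,
\begin{align}
k(\tau)\le1600T.
\end{align}
Hence a two-step sampled algorithm with $O(T\log(1/\tau))$ tests has $E_f\le3\tau n$. If also $\pi_v\ge\theta>0$ for all $v$, then at most $1600T/\theta$ individual tests, followed by copying, give $E_f\le\tau n$.
\end{theorem}

\begin{Proof}
Let $\varepsilon=(\tau/\ln(T+2))^A$, $\sigma=\tau/2$ and $N_0=\lceil1601T/\sigma\rceil$. Since $\ln(T+2)/\tau\ge2$, the number $12\ln(eN_0)/\sigma$ is at most a fixed power of $\ln(T+2)/\tau$. Thus, for large $A$, we have $\sqrt\varepsilon\le(\sigma/(12\ln(eN_0)))^{9000}$.

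Let $V_0$ consist of the individuals with $\pi_v\ge\sigma$ and $\PP(\hat U_v\ne U_v)\le\sqrt\varepsilon$. Let $R$ be a maximal $\sigma$-separated subset of $V_0$. If $|R|\ge N_0$, then Theorem~\ref{thm:conv} for a subset of size $N_0$ gives $\sigma N_0\le1600T$, which is false. So the theorem applies to $R$ itself, unless $R$ is empty, and in either case $\EE|U\cap R|\le1600T$ and $\PP(|U\cap R|>1600T)\le\sigma$.

By maximality, each $v\in V_0$ has some $M(v)\in R$ with $\rho(v,M(v))<\sigma$. Set $M(v)=\emptyset$ outside $V_0$. An individual with $v\in V_0$ or $\pi_v<\sigma$ is copied incorrectly with probability at most $\sigma$. By Markov's inequality, there are at most $\sqrt\varepsilon\,n\le\sigma n$ other individuals. The copying error is therefore at most $\tau$. The last two claims follow from Theorem~\ref{thm:ach} and from $\theta|R|\le\EE|U\cap R|$.
\end{Proof}

For exact recovery, no optimization over sampling rules is needed.

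\begin{theorem}\label{thm:exact}
Consider any connection graph with independent edges, with $n\ge2$ and uniform $Z$. Let $0<\delta\le1/2$ and $\tau=\delta/(5n)$. Let $R$ be any $\tau$-separated set such that $\min_{u\in R}\rho(v,u)\le2\tau$ for all $v$. Let $k\ge1$ be the least integer with $\PP(|U\cap R|>k)\le\tau$. Then, $O(k\log(n/\delta))$ non-adaptive tests suffice for $\PP(\hat U\ne U)\le\delta$, and at least $k/1600$ are necessary for $\PP(\hat U\ne U)\le(\delta/n)^A$.
\end{theorem}

\begin{Proof}
Let $M(v)$ be a nearest member of $R$. By Theorem~\ref{thm:ach}, each individual is misclassified with probability at most $4\tau$, and a union bound gives the first claim. For the second, $\pi_v\ge1/n\ge\tau$ and $12\ln(en)/\tau\le(n/\delta)^5$. Thus, Theorem~\ref{thm:conv} applies when $A\ge45000$.
\end{Proof}

\paragraph{Complexity:} With probability at least $0.99$, $O(\tau^{-2}\log n)$ simulated outbreaks determine all values of $\rho$ within $\tau/2$. Greedy selection with threshold $3\tau/2$ then gives a set $R$ as in Theorem~\ref{thm:exact}. A second batch estimates the tail of $|U\cap R|$ in the same way, and gives $\hat k\le k$ with $\PP(|U\cap R|>\hat k)\le2\tau$. Using $\hat k$ raises the error per individual to at most $5\tau$, which suffices. Thus, the design is found with probability at least $0.98$, and decoded, in time polynomial in $n/\delta$ and the size of $G$.

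\paragraph{Comparison:} On the path of Section~\ref{sec:ex}, the whole population is $(1/n)$-separated and $\pi_v\ge1/e$. Theorem~\ref{thm:conv} gives $T=\Omega(n)$ at polynomially small error, where the entropy bound gives only order $\log n$. The same example shows that our converse does not extend to adaptive algorithms.

Independence of the edges is also necessary. Take the exponentially split tree of \cite{au} with singleton leaves and $h=1+\log_2n$ levels, which has a zero-error design with $O(\log n)$ tests. Each singleton is the infected set with probability $1/(nh)$, so copying error $1/(2nh)$ forces $|R|\ge n/2$. Everyone is infected with probability $1/h$, and hence $k(1/(2nh))\ge n/2$. By Theorem~\ref{thm:main}, this exponential gain from pooling cannot occur with independent edges.

Finally, Theorem~\ref{thm:main} is false for $A<2$. Join a hub to each other individual with probability $d/n$, where $d=n^c$ for a small $c>0$, and let $Z$ be uniform. Unless the hub is infected, $U$ is a singleton, so $\lceil\log_2n\rceil$ tests give $E_f/n=O(d^2/n^2)$. Copying error $1/(8n)$ forces $|R|\ge3n/4-1$. Then, $|U\cap R|\ge d/2$ with probability $\Omega(d/n)$, so that $k(1/(8n))=\Omega(d)$.

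\section{An Isolation Inequality}\label{sec:iso}
Fix a set $R$ of $N$ vertices, called terminals. For $v\in R$, let $I_v=\{v\ncon R\setminus\{v\}\}$ and $\iota_v=\PP(I_v)$. Let $I=\bigcap_vI_v$. The clusters induce a random partition of $R$. Let $Q_j$ be the common refinement of $j$ independent copies of this partition, with $Q_0=\{R\}$, and let $|Q_j|$ be its number of blocks.

\begin{theorem}\label{thm:iso}
If the edges are independent and $p_f<1$ for all $f$, then
\begin{align}
\sum_{v\in R}\ln\frac1{\iota_v}&\le3\ln\frac1{\PP(I)},\label{eq:iso1}\\
\sum_{v\in R}\ln\frac1{\iota_v}&\le3\sum_{j\ge1}\frac{N-\EE|Q_j|}{j}.\label{eq:iso2}
\end{align}
In particular, if $R$ is $\tau$-separated with $0<\tau\le1$, then
\begin{align}
\sum_{v\in R}\ln\frac1{\iota_v}\le3N\ln\frac{12\ln(eN)}{\tau}.\label{eq:iso3}
\end{align}
\end{theorem}

The Harris inequality \cite{harris} alone gives $\iota_v\ge\tau^{N-1}$. A long path with $p_f=1-\tau$ shows that the constant $3$ in \eqref{eq:iso1}--\eqref{eq:iso3} cannot be replaced by a constant below $2$.

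We use two published results. Both allow arbitrary edge probabilities.
\begin{itemize}
\item[] \textbf{(BHK)} \cite[Theorem 1.3]{bhk}. Conditioned on $y\ncon Y$, any two increasing functions of $C_y$ are non-negatively correlated. Thus, reweighting this conditional law by an increasing (decreasing) function of $C_y$ can only increase (decrease) the probability of $a\in C_y$.
\item[] \textbf{(KN)} \cite[Lemma 2]{kn}. If $\PP(I)>0$, then for every vertex $a$ and every $Y\subseteq R$,
\begin{align}
\sum_{y\in Y}\PP(a\con y\mid I_y)\le\PP(a\con Y\mid Y\ncon R\setminus Y).
\end{align}
\end{itemize}
We also need the following weighted form of (KN), which we prove in the Appendix.

\begin{lemma}\label{lem:weighted}
Suppose that $p_f<1$ for all $f$. For $x\in R$, $Y\subseteq R\setminus\{x\}$ and any vertex $a$,
\begin{align}
\PP(a\con Y,\ a\ncon x)\ge\sum_{y\in Y}\rho(x,y)\,\PP(a\con y\mid I_y).
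\end{align}
\end{lemma}

\begin{Proof}[Proof of Theorem~\ref{thm:iso}]
Let $\kappa_v=\ln(1/\iota_v)$, and let $3\Psi$ be the right hand side of either \eqref{eq:iso1} or \eqref{eq:iso2}. Fix an edge $f=xa$ with $x\in R$ and $a\ne x$. We regard all quantities as functions of $p=p_f\in[0,1)$, and claim that
\begin{align}\label{eq:two}
\sum_{y\ne x}\kappa_y'\le\Psi',\qquad\Psi''\le(\Psi')^2.
\end{align}
For $y\ne x$, opening $f$ destroys $I_y$ exactly when $a\in C_y$. Hence
\begin{align}\label{eq:piv}
(1-p)\kappa_y'=\PP(a\con y\mid I_y).
\end{align}

First, let $\Psi=\ln(1/\PP(I))$. As $\PP(I)$ is affine in $p$, we have $\Psi''=(\Psi')^2$. As in \eqref{eq:piv}, $(1-p)\Psi'=\sum_{y\ne x}\PP(a\con y\mid I)$. On $I_y$, the conditional probability of $I$ given $C_y$ is increasing in $C_y$, since the other terminals must be separated in $G-C_y$. By (BHK), $\PP(a\con y\mid I)\ge\PP(a\con y\mid I_y)$, which gives \eqref{eq:two}.

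Second, let $\Psi=\sum_{j\ge1}(N-\EE|Q_j|)/j$. Realize all edges except $f$. If opening $f$ would merge two blocks $B\ni x$ and $B'$ of the partition of $R$, let $s(Q)$ count the blocks of a partition $Q$ that meet both $B$ and $B'$. Otherwise, let $s(Q)=0$. The law of the random function $s$ does not depend on $p$. Opening $f$ in one copy reduces the number of blocks of the common refinement by $s(Q)$, where $Q$ is the refinement of the other copies. Therefore,
\begin{align}\label{eq:first}
\Psi'=\sum_{j\ge0}\EE\,s(Q_j),
\end{align}
where $s$ is independent of $Q_j$. All series here may be differentiated termwise, since the probability that $Q_j$ has a non-singleton block decays geometrically, locally uniformly in $p$.

Let $Y$ be the block of $x$ in $Q_j$, with $x$ removed. If $a\con Y$ and $a\ncon x$ without $f$, then $s(Q_j)\ge1$. Also, $\PP(y\in Y)=(1-\rho(x,y))^j$. Lemma~\ref{lem:weighted} gives
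\begin{align}
(1-p)\,\EE\,s(Q_j)\ge\sum_{y\ne x}(1-\rho(x,y))^j\rho(x,y)\,\PP(a\con y\mid I_y).
\end{align}
Summing over $j$ and using \eqref{eq:piv} proves the first inequality in \eqref{eq:two}.

For the second inequality, let $(\tilde s,\tilde B,\tilde B')$ be an independent copy of $(s,B,B')$. Let $t(Q)$ count the blocks of $Q$ that meet all of $B,B',\tilde B,\tilde B'$, with $t=0$ if either pair is undefined. Closing $f$ in the copy that defines $\tilde s$ splits at most one block inside each block of the refinement $Q$ of the other copies. This can decrease $s$ only if the split block meets all four sets. Hence the derivative of $\EE\,s(Q_j)$ is at most $j\,\EE\,t(Q_{j-1})$.

A block of the common refinement $Q\wedge\tilde Q$ is determined by the two blocks that contain it, so $t(Q\wedge\tilde Q)\le s(Q)\tilde s(\tilde Q)$. We may realize $Q_{i+j}$ as the common refinement of independent copies of $Q_i$ and $Q_j$. Thus,
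\begin{align}
\Psi''\le\sum_{j\ge1}j\,\EE\,t(Q_{j-1})=\sum_{i,j\ge0}\EE\,t(Q_{i+j})\le\sum_{i,j\ge0}\EE\,s(Q_i)\,\EE\,s(Q_j)=(\Psi')^2,
\end{align}
which completes the proof of \eqref{eq:two}.

We now prove $\Delta:=\sum_v\kappa_v-3\Psi\le0$ by induction on the number of edges. Loops can be discarded. If no edge touches a terminal, all $\kappa_v$ vanish and there is nothing to prove. Otherwise, take $f=xa$ as above. Deleting $f$ gives $\Delta(0)\le0$.

If $a\in R$, we apply \eqref{eq:two} at both ends of $f$ and get $\sum_v\kappa_v'\le2\Psi'$. Then, $\Delta'\le0$, and $\Delta(p_f)\le\Delta(0)\le0$.

If $a\notin R$, then $\Delta$ is continuous on $[0,1]$, and contracting $f$ gives $\Delta(1)\le0$. Each $\iota_v$ is affine in $p$, so $\kappa_v''=(\kappa_v')^2$. At a point where $\Delta'>0$, \eqref{eq:two} gives $\kappa_x'>2\Psi'\ge0$, and therefore
\begin{align}
\Delta''\ge(\kappa_x')^2-3(\Psi')^2>0.
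\end{align}
Once $\Delta'$ is positive, it stays positive. Hence $\Delta(p_f)\le\max\{\Delta(0),\Delta(1)\}\le0$. This proves \eqref{eq:iso1} and \eqref{eq:iso2}.

Finally, let $R$ be $\tau$-separated, with $N\ge2$. A union bound gives $N-\EE|Q_j|\le N\min\{1,Ne^{-\tau j}\}$. We split the series in \eqref{eq:iso2} at $j_0=\lceil(\ln N)/\tau\rceil\le\ln(eN)/\tau$. Its sum is at most $N(1+\ln j_0+1/(\tau j_0))\le N\ln(12j_0)$, which gives \eqref{eq:iso3}.
\end{Proof}

\section{Detachable Cells and the Converse}\label{sec:cells}
We may contract edges with $p_f=1$ and replace every other edge by several parallel edges. Thus, we assume that $p_f\le1/2$ throughout this section.

Fix a set $R$, an integer $k\ge-1$, and the event $\cA=\{|U\cap R|>k\}$. The terminals are now a nonempty set $X$, so that $I_v=\{v\ncon X\setminus\{v\}\}$. We assume that, for some $D\ge4$,
\begin{align}\label{eq:X}
\iota_v\ge e^{-D}\quad\text{and}\quad m_v:=\PP(v\in U,\cA)\ge e^{-D}\quad\text{for all }v\in X.
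\end{align}
Let $\mu=\sum_{v\in X}m_v$, so that $|X|\le e^D\mu$. We will obtain such a set $X$ from Theorem~\ref{thm:iso} at the end of the section.

\paragraph{Inspecting an edge:} We reveal partial information about $\omega$ in steps. Given the history of these steps, the edges will remain independent, and independent of $Z$. We call their conditional law the \emph{current law}. Let $f$ have current probability $p$, and let $\eta\in[0,1]$ be determined by the history. Set
\begin{align}
\bar p=\frac{p(1-\eta)}{1-p\eta},\qquad\gamma=p\eta^2.
\end{align}
To \emph{inspect} $f$, we \emph{accept} it with probability $\bar p/p$ if it is open, and \emph{reject} it in all other cases. Only this decision enters the history. Acceptance has probability $\bar p$ and changes the current probability of $f$ to $1$. Rejection changes it to $(p-\bar p)/(1-\bar p)=p\eta$.

\paragraph{Growing a cell:} The \emph{stage} of a terminal $x$ starts with $K=\{x\}$. As long as some edge $f$ from $K$ to a vertex $a\notin K$ has not been inspected in this stage, we inspect the first such edge, with
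\begin{align}
\eta=\PP^\circ(a\con X\setminus\{x\}\mid I_x).
\end{align}
Here, $\PP^\circ$ is the current law with $f$ and all edges already rejected in this stage forced to be closed. If $f$ is accepted, we add $a$ to $K$. The final set is the \emph{cell} $K_x$. This is the usual sequential coupling of a product measure with a conditioned version of it, as in \cite{marton}, except that the true states of rejected edges are not revealed.

If $a$ is a terminal or belongs to an earlier cell, then $\eta=1$ and $f$ is rejected. Hence the cells are disjoint, each is connected in $\omega$, and each contains exactly one terminal. All edges that have not been accepted have current probability at most $1/2$. In particular, the terminals are always mutually disconnected with positive probability.

Let $F_x$ be the set of edges rejected in the stage of $x$. It contains every edge leaving $K_x$. Let $\Gamma_x$ be the sum of $\gamma$ over the stage. For $r\in[0,1]$, we obtain $\omega^{x,r}$ from $\omega$ by closing each edge of $F_x$ independently with probability $1-r$. An open edge leaving $K_x$ is \emph{live} if it leads to a component of $\omega-K_x$ that contains a terminal. Let $n_x$ be the number of live edges.

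We write $\iota_v(t)$ and $m_v(t)$ for the probabilities in \eqref{eq:X} under the current law after $t$ inspections. We write $\iota_x^*$ and $m_x^*$ for their values for $x$ at the start of its stage. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:stage}
Let $\PP^*$ and $\EE^*$ be conditioned on the history at the start of the stage of $x$.
\begin{enumerate}
\item[(a)] $\EE^*e^{\Gamma_x/16}\le(\iota_x^*)^{-1/2}$ and $\EE^*n_x\le\EE^*\Gamma_x$.
\item[(b)] Before each inspection of the stage, the history determines numbers $\alpha_y\ge0$, $y\in X\setminus\{x\}$, with $\sum_y\alpha_y\le2\gamma$, such that the conditional mean of $1/\iota_y(t+1)$ is at most $(1+\alpha_y)/\iota_y(t)$.
\item[(c)] Let $\cB$ be a set of edge configurations, which may depend on $Z$ and on the seed of the algorithm. For all $r\in[0,1]$ and $g\ge0$,
\begin{align}
\PP^*(\omega^{x,r}\in\cB,\ \Gamma_x\le g)\le e^{g}\sqrt{\PP^*(\omega\in\cB)}.
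\end{align}
\end{enumerate}
\end{lemma}

\paragraph{Order of the stages:} Part (b) limits how much a stage can harm the other terminals. Let $L_y$ be the sum of the numbers $\alpha_y$ so far. A terminal $y$ is \emph{available} if it has not had its stage and $L_y<D$. We always run next the stage of an available terminal with the largest $m_y(t)$, and stop when none is available. Let $X^*$ be the set of terminals that receive a cell.

By (b), $e^{-L_y}/\iota_y(t)$ is a supermartingale until the stage of $y$ starts. Optional stopping and \eqref{eq:X} give the first bound below. The second follows from it by (a) and Jensen's inequality:
\begin{align}\label{eq:stop}
\EE\left[1/\iota_x^*\,;\,x\in X^*\right]\le e^{2D},\qquad\EE\left[e^{\Gamma_x/16}\,;\,x\in X^*\right]\le e^D.
\end{align}

\begin{lemma}\label{lem:many}
$S:=\sum_{x\in X}\PP(x\in X^*\cap U,\ \cA)\ge\mu/160$.
\end{lemma}

\begin{Proof}
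Let $\Phi=\sum_ym_y(t)\max\{0,1-L_y/D\}$, summed over the terminals whose stage has not started. Initially $\Phi=\mu$, and finally $\Phi=0$. Starting the stage of $x$ decreases $\Phi$ by at most $m_x^*$.

During this stage, every $y$ that was available at its start satisfies
\begin{align}\label{eq:dom}
m_y(t)\le m_x^*+m_x(t).
\end{align}
Indeed, if $x\notin U$, then $U$ is the cluster of $Z$ in $\omega-K$. The edges of $G-K$ have the same law as at the start of the stage, and $\{y\in U\}\cap\cA$ is increasing in $U$. Thus, the current probability of $\{y\in U,\,x\notin U\}\cap\cA$ is at most the value of $m_y$ at the start of the stage, which is at most $m_x^*$.

Each $m_y(t)$ is a martingale, and $\alpha_y$ is known before the inspection. By \eqref{eq:dom}, an inspection decreases $\Phi$ in expectation by at most $2\gamma(m_x^*+m_x(t))/D$. Summed over the stage, this gives
\begin{align}
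\frac2D\Big(m_x^*\,\EE^*\Gamma_x+\EE^*[\Gamma_x\,;\,x\in U,\cA]\Big)\le\frac{32}D\,m_x^*\ln\frac1{\iota_x^*m_x^*}\le128m_x^*+\frac{8e^{-4D}}{\iota_x^*}.
\end{align}
The first inequality uses $\EE^*[\Gamma_x;H]\le16\PP^*(H)\ln\big((\iota_x^*)^{-1/2}/\PP^*(H)\big)$, which holds for every event $H$ by (a) and Jensen's inequality. The second uses $\ln u\le4D+ue^{-4D}$ and $D\ge4$.

We sum over all stages. Since $\EE\sum_{x\in X^*}m_x^*=S$, \eqref{eq:stop} gives
\begin{align}
\mu\le129S+8e^{-2D}|X|\le129S+8e^{-D}\mu,
\end{align}
and $8e^{-D}<0.15$ completes the proof.
\end{Proof}

\paragraph{What a pool can detect:} Let $x\in X^*\cap U$ with $Z\notin K_x$. Let $U^x$ be the component of $Z$ in $\omega-K_x$. This is the infected set in $\omega^{x,0}$. Let $K_x^+$ be the union of $K_x$ with those components of $\omega-K_x$ that are joined to $K_x$ by an open edge and contain neither $Z$ nor a terminal. A pool \emph{detects} $x$ if it meets $K_x^+$ and does not meet $U^x$.

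\begin{lemma}\label{lem:one}
In every realization, each pool detects at most one terminal.
\end{lemma}

\begin{Proof}
Let $x\ne y$ be as above. An open path from $Z$ to $K_x\cup K_y$ reaches one of the two cells first, say $K_x$. Then, $x\in U^y$. The cell $K_y$ lies in a component of $\omega-K_x$ that contains a terminal, so it is disjoint from $K_x^+$. Since $K_x^+$ is connected in $\omega$, we get $K_x^+\subseteq U^y$. A pool that detects $x$ therefore meets $U^y$, and does not detect $y$.
\end{Proof}

\begin{lemma}\label{lem:err}
Suppose that \eqref{eq:X} holds and $\mu\ge400(T+1)\PP(\cA)$. Then, every non-adaptive algorithm with $T$ tests misclassifies some $x\in X$ with probability greater than $e^{-150D}$.
\end{lemma}

\begin{Proof}
Call $x$ \emph{hidden} if $x\in X^*\cap U$, $Z\notin K_x$, $\Gamma_x\le64D$, $n_x\le e^{5D}$, and no pool detects $x$. By \eqref{eq:stop}, $\PP(x\in X^*,\Gamma_x>64D)\le e^{-3D}$. By (a) and \eqref{eq:stop}, $\EE[n_x;x\in X^*]\le16e^D$, so also $\PP(x\in X^*,n_x>e^{5D})\le e^{-3D}$. In each realization, at most one cell contains $Z$, and by Lemma~\ref{lem:one} at most $T$ terminals are detected. Lemma~\ref{lem:many} gives
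\begin{align}
\sum_{x\in X}\PP(x\text{ is hidden})\ge\frac\mu{160}-2e^{-3D}|X|-(T+1)\PP(\cA)\ge\frac\mu{400}.
\end{align}
Hence some fixed $x$ is hidden with probability at least $e^{-D}/400$.

Suppose that $x$ is hidden, and let $r=e^{-5D}$. Choose an open edge between $K_x$ and $U^x$, which exists since $x\in U$. With probability at least $r(1-r)^{1/r}\ge r/4$, this edge stays open in $\omega^{x,r}$ and all other live edges are closed. The infected set in $\omega^{x,r}$ then contains $U^x\cup\{x\}$ and is contained in $U^x\cup K_x^+$. As no pool detects $x$, the test results are the same as in $\omega^{x,0}$, where $x$ is healthy. The algorithm misclassifies $x$ in one of these two configurations.

Let $\cB$ be the set of configurations in which $x$ is misclassified. We apply (c) with $g=64D$ to both configurations, and average over the history using Jensen's inequality. This gives
\begin{align}
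\frac{e^{-6D}}{1600}\le2e^{64D}\sqrt{\PP(\hat U_x\ne U_x)}.
\end{align}
Thus, $\PP(\hat U_x\ne U_x)\ge e^{-140D}/3200^2>e^{-150D}$.
\end{Proof}

It remains to find the set $X$.

\begin{Proof}[Proof of Theorem~\ref{thm:conv}]
Let $W=U\cap R$ and $\ell=\ln(12\ln(eN)/\tau)$. Let $\cA=\{|W|>k\}$ have probability at least $\tau$, and let $\lambda=\EE[\,|W|\mid\cA]$. We show that $\lambda\le1600T$. Taking $k=-1$ then gives the first claim. If the second claim failed, $k=1600T$ would give a contradiction.

Suppose that $\lambda>1600T$. Note that $\lambda\ge\EE|W|\ge\tau N$. For $v\in R$, let $m_v=\PP(v\in U,\cA)$ and $\kappa_v=-\ln\PP(v\ncon R\setminus\{v\})$. Then, $\mu_R:=\sum_{v\in R}m_v=\lambda\PP(\cA)\ge\tau^2N$.

Write $P(w)=\PP(W=w)$, and fix a nonempty $w\subseteq R$ with $P(w)>0$. Identify the vertices of $R\setminus w$, if any, into one terminal. This does not change $\kappa_v$ for $v\in w$. The new terminals are mutually disconnected exactly when, in $G$, the decreasing events $\{w\ncon R\setminus w\}$ and $\{v\ncon w\setminus\{v\}\}$, $v\in w$, all occur. The first of them has probability at least $P(w)$. We apply \eqref{eq:iso1} in the new graph, then the Harris inequality, and then \eqref{eq:iso3} to the set $w$ in $G$:
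\begin{align}\label{eq:w}
\sum_{v\in w}\kappa_v\le3\ln\frac1{P(w)}+9\ell|w|.
\end{align}
By Jensen's inequality,
\begin{align}
\EE\left[\ln\frac{\tau^{|W|}}{P(W)}\,\Big|\,\cA\right]\le\ln\frac{(1+\tau)^N}{\PP(\cA)}\le\lambda+\ln\frac1\tau.
\end{align}
Hence $\EE[\ln(1/P(W))\mid\cA]\le\lambda\ln(e/\tau^2)\le2\ell\lambda$. Averaging \eqref{eq:w} over $W$ on $\cA$ gives
\begin{align}
\sum_{v\in R}m_v\kappa_v\le15\ell\mu_R.
\end{align}

Let $D=60\ell$ and $X=\{v\in R:\kappa_v\le D,\ m_v\ge e^{-D}\}$. The individuals with $\kappa_v>D$ contribute at most $\mu_R/4$ to $\mu_R$. Those with $m_v<e^{-D}$ contribute at most $Ne^{-D}\le\mu_R/4$. Thus, $X$ satisfies \eqref{eq:X}, and
\begin{align}
\mu\ge\frac{\lambda\PP(\cA)}2\ge400(T+1)\PP(\cA).
\end{align}
By Lemma~\ref{lem:err}, some member of $R$ is misclassified with probability greater than $e^{-9000\ell}$. This contradicts \eqref{eq:hyp}.
\end{Proof}

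\section{Conclusions}
We proved a converse for non-adaptive group testing on every connection graph with independent edges. Up to a polynomial change in the error level and a factor $\ln(T+2)$ in it, the number of tests is at least a constant times the number of infections in the best sample. Two-step sampled algorithms match this within a factor logarithmic in the inverse error. When all infection probabilities are bounded away from zero, individual tests on the sample match it within a constant factor. In this sense, the savings that such a graph offers at high prevalence come from choosing whom to test, rather than from pooling. We do not know the best exponent $A$, or whether the logarithm of $N$ can be removed from \eqref{eq:iso3}.

\section{Appendix}
\begin{Proof}[Proof of Lemma~\ref{lem:weighted}]
For $y\in Y$, let $J_y=\{y\ncon(Y\cup\{x\})\setminus\{y\}\}$. For a vertex set $C\not\ni y$, let $g_y(C)>0$ be the probability that $y$ is connected to no other member of $Y$ in $G-C$. This is increasing in $C$, and it equals $\PP(J_y\mid C_x=C)$ when $C$ is a possible value of $C_x$.

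Condition on $C_x=C$. If $a\notin C$, apply (KN) in $G-C$, with $Y\setminus C$ as both the terminal set and the subset. If $a\in C$, the events $J_y\cap\{a\in C_y\}$ do not occur. Averaging over $C$ gives
\begin{align}\label{eq:avg}
\PP(a\con Y,\ a\ncon x)\ge\sum_{y\in Y}\EE\left[\frac1{g_y(C_x)}\,;\,J_y,\ a\in C_y\right].
\end{align}
On $J_y$, given $C_y=K$, the cluster $C_x$ is distributed as the cluster of $x$ in $G-K$. Hence $h(K)=\EE[1/g_y(C_x)\mid C_y=K]$ is increasing in $K$. Moreover, $\EE[h(C_y);J_y]=\PP(y\notin C_x)=\rho(x,y)$. By (BHK), the term of $y$ in \eqref{eq:avg} is at least $\rho(x,y)\PP(a\in C_y\mid J_y)$. Finally, $I_y\subseteq J_y$ is decreasing in $C_y$, so (BHK) gives $\PP(a\in C_y\mid J_y)\ge\PP(a\in C_y\mid I_y)$.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:stage}]
At any time in the stage, let $\PP^-$ be the current law with the edges rejected so far in this stage forced to be closed. Let $q=\PP^-(I_x)$. At the start $q=\iota_x^*$, and at the end $q=1$.

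Consider an inspection of $f$, with outer endpoint $a$, and let $q_0=\PP^\circ(I_x)$. Opening $f$ destroys $I_x$ exactly when $a\con X\setminus\{x\}$. Thus, $q=q_0(1-p\eta)$. The next value $q_{\rm new}$ is $q_0(1-\eta)$ after acceptance and $q_0$ after rejection. In particular, $\bar p=\PP^-(f\text{ open}\mid I_x)$. By backward induction over the stage, the law of $\omega^{x,0}$ given the history is always $\PP^-(\,\cdot\mid I_x)$.

(a) The conditional mean of $\sqrt{q/q_{\rm new}}$ is $(1-p+p\sqrt{1-\eta})/\sqrt{1-p\eta}$. Its square equals
\begin{align}
1-\frac{p(1-p)(1-\sqrt{1-\eta})^2}{1-p\eta}\le1-\frac\gamma8\le e^{-\gamma/8},
\end{align}
where we used $p\le1/2$ and $1-\sqrt{1-\eta}\ge\eta/2$. So $q^{-1/2}\exp(\sum\gamma/16)$ is a supermartingale during the stage, which gives the first bound.

Given that $f$ is rejected, it is open with probability $p\eta$, independently of the rest of the stage and of $\omega^{x,0}$. The law of $\omega^{x,0}$ is then $\PP^\circ(\,\cdot\mid I_x)$, so $a$ is connected to $X\setminus\{x\}$ in it with probability $\eta$. Thus, $f$ becomes live with probability at most $p\eta^2=\gamma$, which gives the second bound.

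(b) If $\eta=1$, the inspection does not change the current law, and we take $\alpha_y=0$. Otherwise, let $\eta_y$ be the probability of $a\con y$ given $I_y$, under the law that would be current after a rejection. This law is obtained from $\PP^\circ$ by restoring edges that each have an endpoint in $K$, and $K$ is surely connected to $x$. Given $I_y$, restoring them reweights the law of $C_y$ by the probability that all restored edges touching $C_y$ are closed. This weight is decreasing in $C_y$. By (BHK) and then (KN),
\begin{align}
\sum_{y\ne x}\eta_y\le\sum_{y\ne x}\PP^\circ(a\con y\mid I_y)\le\PP^\circ(a\con X\setminus\{x\}\mid I_x)=\eta.
\end{align}
If $\iota_y(t+1)$ equals $u$ after rejection, then it equals $u(1-\eta_y)$ after acceptance, and $\iota_y(t)=u(1-\bar p\eta_y)$. The conditional mean of $\iota_y(t)/\iota_y(t+1)$ is
\begin{align}
(1-\bar p\eta_y)\left(1-\bar p+\frac{\bar p}{1-\eta_y}\right)=1+\frac{\bar p(1-\bar p)\eta_y^2}{1-\eta_y}\le1+2p\eta_y^2,
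\end{align}
since $\bar p\le2p(1-\eta)\le2p(1-\eta_y)$. We take $\alpha_y=2p\eta_y^2$, so that $\sum_y\alpha_y\le2p\eta^2$.

(c) During the stage, record also the state in $\omega^{x,r}$ of each inspected edge. The procedure does not use this record, and the record does not affect the law of the uninspected edges. Given the enlarged history, the next inspected edge is open in $\omega^{x,r}$ with probability $\hat p=\bar p+r(p-\bar p)$. Its probability under $\PP^*$ is $p$, since no edge is inspected twice in a stage. At the end, the uninspected edges still have their $\PP^*$ law.

Let $\Lambda$ be the product, over the inspected edges, of $\hat p/p$ for those open in $\omega^{x,r}$ and $(1-\hat p)/(1-p)$ for those closed. Consider the $\PP^*$ probability of $\cB$ when the inspected edges are fixed to their recorded states. Divided by the partial product, it is a supermartingale. Hence
\begin{align}
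\EE^*[\Lambda^{-1};\omega^{x,r}\in\cB]\le\PP^*(\omega\in\cB).
\end{align}
Since $0\le p-\hat p\le p\eta$, each factor of $\Lambda$ has conditional mean $1+(p-\hat p)^2/(p(1-p))\le1+2\gamma$; an edge with $p=0$ contributes the factor $1$. Thus, $\EE^*[\Lambda e^{-2\Gamma_x}]\le1$, and $\EE^*[\Lambda;\Gamma_x\le g]\le e^{2g}$. The Cauchy--Schwarz inequality completes the proof.
\end{Proof}

\end{document}
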